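# Synthetic Controls on Truncated Low-Rank Panels with Arbitrary Zero Patterns: Near-Minimax Estimation of Typical Nonzero Counterfactuals in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Payments to individual physicians, like many disaggregated outcomes, are often exactly zero. The existing guarantee for penalized synthetic controls on such data assumes a few well-separated zero patterns. We show that estimating the size of a typical counterfactual payment requires no structure on these patterns. We consider $n$ units and $T$ periods whose latent means follow a fixed number of factor models of fixed rank. The outcomes carry independent Gaussian noise of known variance $\sigma^2$ and are truncated at zero. An arbitrary set of cells, chosen independently of the noise, is also forced to zero. We construct a polynomial-time synthetic control that uses the treated unit only before treatment. In large panels it estimates the latent mean at every paid cell, outside an arbitrarily small expected fraction of the panel, with error of order $\sigma/\sqrt{\min(n,T)}$ up to logarithms of the panel size and signal-to-noise ratio. Apart from the logarithms, this rate is optimal. The factors are deterministic and may be weak, trending or concentrated on a few cells. The constant is exponential in the rank and grows as the exceptional fraction shrinks. When the zeros arise from the factor models alone, the same rate holds over paid and unpaid cells together.

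Keywords: Latent structure; matrix completion; missing not at random; optimal design; weak factors

## 1 Introduction

A drug manufacturer may pay one physician every quarter, another twice a year, and a third at irregular times. To measure how a policy changed the payments to one physician, we need to know what that physician would have received without it. The synthetic control (SC) method of Abadie et al. (2010) answers with a weighted combination of untreated donors. Zero payments disrupt this combination, because a donor who resembles the treated physician may go unpaid in the period of interest.

Karmakar, Mukherjee and Kar (2023), henceforth KMK, met this difficulty in a study of medical marijuana laws. They penalize donors whose zeros differ from those of the treated unit, and they bound the prediction error by a term of order $\sqrt{\log T}$. Their analysis assumes a fixed number of well-separated zero patterns and a factor component that stays well above zero. They regard regularity of the patterns as important for consistency, and they ask for methods that handle richer latent structures.

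In this paper, every unit may have its own zero pattern. Matching on patterns is then infeasible. If the zeros are generated by fair coin flips, an exact match needs exponentially many donors, and every fully paid block of the panel has a side of length $O(\log nT)$ with high probability. The patterns may also depend on the latent means in any way.

### 1.1 Counterfactual Payments under Unrestricted Zero Patterns

The closest earlier results concern low-rank matrices with missing entries. Zhu (2019) studies entrywise estimation without strong factors when a single entry is missing. Xiong and Pelger (2023) allow many missing entries, but assume strong factors and restrict how missingness depends on them. Bhattacharya and Chatterjee (2022) model the observation probabilities. Kelner et al. (2023) recover most of a matrix without incoherence, under uniform sampling. The synthetic nearest neighbors of Agarwal et al. (2021; see also 2026) allow arbitrary dependence on the latent means, but need a large fully observed block. Chen et al. (2024) ask for optimal entrywise estimates under arbitrary patterns, and treat additive and rank-one matrices.

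For general rank and arbitrary patterns, the efficient methods we know of rely on norm bounds (Srebro and Shraibman, 2005; Hazan et al., 2012, 2023; Foucart et al., 2021). With noise, bounded signals and a constant fraction of observed cells, their error guarantees are of order $\min(n,T)^{-1/4}$ at best. Rank-constrained least squares fits the observed cells at the rate $\min(n,T)^{-1/2}$, up to logarithms, but is NP-hard even at rank one (Gillis and Glineur, 2011). To our knowledge, the method below is the first to reach this rate at most cells in polynomial time, for every fixed rank and every pattern. Our contributions are as follows.

1. We build an SC estimator from many small donor pools, with time weights chosen by a concave log-determinant program. We bound its error for any given treated unit, outside a small set of dates, in terms of the share of pools that reproduce that unit (Theorem 1).
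2. For mixtures of low-rank models with independent noise, we show that this share is bounded below at most observed cells, whatever the pattern. This gives the near-parametric rate without positivity, incoherence or strong factors (Theorem 2).
3. For Gaussian noise of known variance, we remove truncation bias exactly at every signal level. The rate then holds at most paid cells under arbitrary zeros. In the model of KMK it holds at most of all cells, without their separation and signal-strength assumptions (Theorem 3). Lemma 6 gives the lower bound.

Our guarantees cover most treatment dates, in the design-based spirit of Chen (2023) and Bottmer et al. (2024). The bound of KMK concerns one fixed date, so neither result contains the other.

### 1.2 Organization of the paper

Section 2 gives the model. Section 3 defines the estimator and states its risk properties. Section 4 discusses the limits of the results. All proofs are in the supplement.

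## 2 Model Description

The untreated payment to unit $i=1,\dots,n$ in period $t=1,\dots,T$ is

$$y_{it}=\max(f_{it}+\delta_{it}+\epsilon_{it},\,0),\qquad \delta_{it}\in\{0,-\infty\}. \tag{1}$$

The $\epsilon_{it}$ are independent $N(0,\sigma^2)$ with $\sigma$ known. The arrays $f$ and $\delta$ are unknown and deterministic, and $\delta$ is unrestricted. We call a cell *paid* if $y_{it}>0$. We assume $|f_{it}|\le M$ for a known $M$, which enters our bounds only through its logarithm.

The rows $f_i=(f_{i1},\dots,f_{iT})'$ lie in a union of $L$ unknown subspaces of dimension at most $r$. Thus there are $L$ latent classes, each with its own factors. In KMK, a latent mean is the sum of a $K$-factor term and one of $L$ dampening sequences. Absorbing those sequences into $f$ gives (1) with $r=K+1$ and $\delta\equiv0$.

If unit $b$ is first treated at date $t$, our target is $f_{bt}$. It determines the law of the counterfactual payment given that a payment is made. Whether a payment is made cannot be predicted for general $\delta$, since $\delta$ could record coin flips. We predict it when $\delta\equiv0$.

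## 3 Methodology

### 3.1 Set-up and notations

Let $n,T\ge3$ and $p=\lceil4\log(nT)\rceil$. The letter $C$ denotes universal constants that may change between appearances. For a positive semidefinite matrix $W$, write $\|v\|_W^2=v'Wv$.

The estimator takes *working data* of the form

$$x_{it}=s_{it}f_{it}+\xi_{it},\qquad s_{it}\in\{0,1\},\qquad \xi_{it}=0\text{ whenever }s_{it}=0,$$

where $s$ and $x$ are observed. In model (1) we produce them by random thinning. Fix $\zeta\in(0,1]$ and let $h(y)=\min\{\max(y,0)/(\zeta\sigma),1\}^p$. Independently across cells, draw $s_{it}$ from the Bernoulli law with mean $h(y_{it})$. When $s_{it}=1$, set

$$x_{it}=y_{it}-\frac{p\sigma^2}{y_{it}}\,I\{y_{it}<\zeta\sigma\}, \tag{2}$$

and otherwise set $x_{it}=0$. Weights that vanish at the boundary are used for a similar purpose in score matching (Hyvärinen, 2007).

Let $\tau>0$ be the noise bound in assumption A1 below, and put $\ell=\log\{nT(1+M/\tau)\}$. In defining the estimator we choose units so that $\tau=1$. A *block* is a subset of $\{1,\dots,T\}$ of the form $\{m2^v+1,\dots,(m+1)2^v\}$, for integers $m,v\ge0$. There are at most $2T$ blocks.

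### 3.2 Proposed Small-Pool Synthetic Control Method

Fix the treated unit $b$ and an integer $1\le N\le\min\{T,(n-1)/(2r)\}$. Put $\lambda=r^3\ell T/N$.

**Pools.** Independently of the data, choose $2N$ disjoint sets $I_j$ of $r$ donors each. Half of them, indexed by $\mathcal J$, are *working pools*. The others, indexed by $\mathcal K$, are *reference pools*. Pool $j$ is *active* at $t$ if $a_{jt}=\prod_{c\in I_j}s_{ct}$ equals one. Let $X_j$ be the matrix with rows $x_c'$, $c\in I_j$, and let $P_j$ be the diagonal matrix with entries $s_{bt}a_{jt}$.

**Time weights.** Fix a block $D$ and restrict all vectors and matrices to the periods in $D$. For $j\in\mathcal J$ and $k\in\mathcal K$, define the $2r\times|D|$ matrix

$$Z_{jk}=\begin{pmatrix}X_j\\X_k\end{pmatrix}P_jP_k .$$

Let $W$ maximize the strictly concave function

$$\Psi(W)=\frac1{N^2}\sum_{j\in\mathcal J}\sum_{k\in\mathcal K}\log\det(I+Z_{jk}WZ_{jk}')-\operatorname{tr}(W\log W) \tag{3}$$

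over positive semidefinite matrices of trace one. The treated unit enters (3) only through its indicators $s_{bt}$. Put $V=N^{-1}\sum_{k\in\mathcal K}P_kWP_k$. For $j\in\mathcal J$, define the symmetric $(r+1)\times(r+1)$ imbalance matrix $B_{jD}$ by

$$\theta'B_{jD}\theta=\|P_j(\theta_0x_b+X_j'\theta_1)\|_V^2,\qquad \theta=(\theta_0,\theta_1')'\in\mathbb R^{1+r}.$$

**Fitting.** Each working pool starts with $A_{j1}=\lambda I$. Period $t$ is an *update* for pool $j$ if some block $D$ ending at $t$ has $B_{jD}\not\preceq A_{jt}$. In that case set $A_{j,t+1}=A_{jt}+B_{jD}$ for the shortest such block. Otherwise set $A_{j,t+1}=A_{jt}$. Let

$$Q_{jt}=\min_{\beta\in\mathbb R^r}\,(1,-\beta')\,A_{jt}\,(1,-\beta')',\qquad \omega_{jt}=(\lambda/Q_{jt})^{1/2},$$

and let $\hat\beta_{jt}$ be the minimizer. The update rule is akin to the determinant-doubling rule of Abbasi-Yadkori et al. (2011).

**Averaging.** The estimate is

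$$\hat f_{bt}=\frac{\sum_{j\in\mathcal J}a_{jt}\,\omega_{jt}\sum_{c\in I_j}\hat\beta_{jt,c}\,x_{ct}}{\sum_{j\in\mathcal J}a_{jt}\,\omega_{jt}}, \tag{4}$$

with $0/0=0$. It is a linear combination of donor outcomes at date $t$, with weights that may be negative. It uses donors through date $t$ and unit $b$ only before $t$.

### 3.3 Risk properties and the role of the time weights

We use two assumptions on the working data.

A1. The pairs $(s_{it},\xi_{it})$ are independent across cells, with $E\xi_{it}=0$ and $E|\xi_{it}|^p\le\tau^p$. Also, $|f_{it}|\le M$.

A2. The rows $f_i$ lie in a union of $L$ linear subspaces of dimension at most $r$.

Assumption A1 allows $s$ to be any deterministic pattern. It therefore covers ordinary missing data with independent sub-Gaussian noise of unknown, cell-specific law. The first lemma shows that it also covers truncation.

**Lemma 1.** *In model (1), the working data (2) satisfy A1 with $\tau=2p\sigma/\zeta$. Moreover, $P(y_{it}>0,\ s_{it}=0)\le\zeta$ for every cell.*

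Least squares on a small pool is biased, because donor noise contributes a term of order $T\sigma^2$ to the criterion (Ferman and Pinto, 2021). Averaging over pools does not remove that bias. Other donors can serve as instruments (Shi et al., 2021), but here the factors may be weak and the instruments have zeros of their own. Program (3) is designed for this situation. Its trace constraint keeps the noise contribution small, while its optimality condition makes the $W$-norm control the averaged error. The latter argument follows the equivalence theorem of Kiefer and Wolfowitz (1960).

**Lemma 2.** *For any data, any block and any vectors $\theta_{jk}\in\mathbb R^{2r}$,*

$$\Big\|\frac1{N^2}\sum_{j,k}Z_{jk}'\theta_{jk}\Big\|^2\le\frac{2r+\log T}{N^2}\sum_{j,k}\Big(\|\theta_{jk}\|^2+\|Z_{jk}'\theta_{jk}\|_W^2\Big).$$

The entropy term in (3) prevents $W$ from adapting to the noise of any single pool. This is an instance of stability through regularization (Bousquet and Elisseeff, 2002).

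**Lemma 3.** *Suppose $|x_{it}|\le R$ for all cells. Let $W_0$ maximize (3) after the $N$ terms involving one given pool are deleted. Then*

$$\|W^{1/2}-W_0^{1/2}\|_F^2\le\frac{2r}{N}\log(1+TR^2).$$

Call pool $j$ *valid* for $b$ if some $\beta_j^*\in[-1,1]^r$ satisfies

$$\Big\|f_b-\sum_{c\in I_j}\beta^*_{j,c}f_c\Big\|^2\le\tau^2T/N .$$

The estimator does not know which pools are valid. For each valid pool, fix such a $\beta_j^*$ and put $\nu_j=P_j(X_j'\beta_j^*-f_b)$. Put $\nu_j=0$ for the other pools, and let $\bar\nu=N^{-1}\sum_{k\in\mathcal K}\nu_k$.

**Lemma 4.** *Assume A1 with $\tau=1$, and fix $b$ and the pools. With probability at least $1-(nT)^{-1}$, all $|x_{it}|\le M+e$ and, for all blocks, all $j\in\mathcal J$ and all $k\in\mathcal K$,*

$$\|P_j\xi_b\|_V^2+\|\nu_j\|_V^2+\|P_j\nu_k\|_W^2+\|\bar\nu\|^2\le C\lambda. \tag{5}$$

Let $\pi_t$ and $\tilde\pi_t$ be the fractions of working and reference pools that are both valid for $b$ and active at $t$. Our first theorem concerns a given treated unit.

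**Theorem 1.** *Assume A1, and fix $b$ and the pools. With probability at least $1-(nT)^{-1}$, the set $\mathcal U$ of periods in which some pool updates has at most $Cr\ell N$ elements, and*

$$\frac1T\sum_{t\notin\mathcal U}s_{bt}\,(\pi_t\tilde\pi_t)^2\,(\hat f_{bt}-f_{bt})^2\le\frac{C(r\ell)^6\tau^2}{N}. \tag{6}$$

Invalid pools may form a large majority, and their latent means need no structure beyond the bound $M$. It remains to show that valid active pools are plentiful. Let $\gamma_{bt}$ be the fraction of all $r$-subsets of the other $n-1$ units that are valid for $b$ and active at $t$. For $\eta\in(0,1)$, put

$$\kappa=\frac1{r+1}\Big(\frac{\eta}{2L}\Big)^r .$$

**Lemma 5.** *Assume A2 and $n\ge2rL/\eta$. For every pattern $s$ and every date $t$, at most $\eta n$ units $b$ have both $s_{bt}=1$ and $\gamma_{bt}<\kappa$.*

So the supply of suitable donors follows from low rank alone. In the remaining results, $(b,t)$ is uniform over all cells and independent of the data, and the pools are drawn uniformly at random. Each probability is thus an expected fraction of the panel.

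**Theorem 2.** *Assume A1 and A2, and let*

$$\frac r{\eta\kappa}\le N\le\min\Big\{\frac{n-1}{2r},\ \frac{\eta T}{r\ell}\Big\}.$$

*Then*

$$P\Big(s_{bt}=1,\ \ |\hat f_{bt}-f_{bt}|>\frac{(r\ell)^3\,\tau}{\kappa^2\sqrt{\eta N}}\Big)\le C\eta. \tag{7}$$

For fixed $L$ and $\eta$, the threshold in (7) is $\tau\ell^3N^{-1/2+o(1)}$ whenever $r=o(\log N)$.

To predict zeros as well, we apply the online convex SC of Chen (2023) to the indicators $o_{it}=I\{y_{it}>0\}$. Let $\hat q_{bt}=\sum_{c\ne b}w_{ct}o_{ct}$, where the simplex weights $w_{\cdot t}$ come from running the exponentiated gradient algorithm on the losses $(o_{bu}-\sum_{c\ne b}w_co_{cu})^2$, $u<t$. Set $\hat y_{bt}=I\{\hat q_{bt}>1/4\}\max(\hat f_{bt},0)$. We can now state the main result.

**Theorem 3.** *For all $r,L\ge1$ and $\eta\in(0,1)$ there is a constant $C_*=C_*(r,L,\eta)$ with the following property. Let*

$$\bar\ell=\log\{nT(1+M/\sigma)\},\qquad \Delta=\frac{C_*\,\sigma\,\bar\ell^{\,9/2}}{\sqrt{\min(n,T)}},$$

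*and suppose $\min(n,T/\bar\ell)\ge C_*$. Then $\zeta$ and $N$ can be chosen from $(n,T,r,L,\eta,M,\sigma)$ so that, in model (1), the following hold for every $f$ satisfying A2 and $|f_{it}|\le M$.*

*(a) For every $\delta$, $\ P(y_{bt}>0,\ |\hat f_{bt}-f_{bt}|>\Delta)\le\eta$.*

*(b) If $\delta\equiv0$, then $P(|\hat y_{bt}-\max(f_{bt},0)|>\Delta)\le\eta$.*

The dependence on $n$ and $T$ is optimal up to logarithms, even with one factor and unlimited computation.

**Lemma 6.** *Let $M\ge\sigma$ and $\delta\equiv0$. For any estimators $\tilde f_{bt}$ that do not use cell $(b,t)$, there is an $f$ of rank at most one with entries in $[0,M]$ such that*

$$P\Big(y_{bt}>0,\ \ |\tilde f_{bt}-f_{bt}|\ge\frac{\sigma}{2\sqrt{\min(n,T)}}\Big)\ge\frac17 .$$

### 3.4 Implementation of the method

Apart from matrix arithmetic, the method solves (3) once per block. An objective accuracy of $e^{-C\ell}$ suffices, as we verify in the supplement. The ellipsoid method therefore needs a number of arithmetic operations polynomial in $n$, $T$ and $\ell$, with an exponent that does not depend on $r$, $L$ or $\eta$.

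Uniform assignment is not essential. Suppose $(b,t)$ is drawn independently of the noise, with probabilities at most $\rho/(nT)$ that may depend on $f$ and $\delta$. Then the probability bounds in Theorem 3 are multiplied by $\rho$.

For later post-treatment periods, freeze $\hat\beta_{jt}$ and $\omega_{jt}$ at the treatment date. The estimate for period $t+H$ then agrees with (4) unless the untreated data would have produced an update in $t,\dots,t+H-1$. Hence Theorem 1 holds at horizon $H$, with the bound on the number of exceptional dates multiplied by $H+1$.

## 4 Discussion

A small number of zero patterns helps to predict whether a physician is paid. It is not needed to estimate how much. For fixed rank, arbitrary zeros leave the rate of estimation at typical paid cells unchanged up to logarithms, and this rate is attainable by convex optimization from pre-treatment data.

Some exceptional cells are unavoidable. A matrix with one nonzero entry has rank one, and the rest of the panel says nothing about that entry. Because errors at exceptional cells can be large, our results do not give the same rate for mean squared error or for the average effect over a large treated group.

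The factor $\kappa^{-2}$ is exponential in the rank, and the logarithms have not been optimized. The bounds are therefore not informative for a panel as short as that of KMK, and we have not evaluated the method numerically. Finally, the truncation correction needs Gaussian noise of known variance, although Theorems 1 and 2 do not.

# Supplement

## S1 Proofs for Section 3.3

**Proof of Lemma 1.** Independence across cells holds by construction, so fix a cell and drop its indices. If $\delta=-\infty$, then $y=s=\xi=0$. Otherwise put $z=f+\epsilon$. On $\{s=1\}$ we have $\xi=\epsilon-\sigma^2h'(z)/h(z)$. Since $h$ is Lipschitz, Gaussian integration by parts gives

$$E\xi=E\{\epsilon h(z)\}-\sigma^2Eh'(z)=0 .$$

The correction term has $p$th moment

$$E\Big[I\{0<z<\zeta\sigma\}\Big(\frac z{\zeta\sigma}\Big)^p\Big(\frac{p\sigma^2}{z}\Big)^p\Big]\le\Big(\frac{p\sigma}\zeta\Big)^p .$$

As $(E|\epsilon|^p)^{1/p}\le\sigma\sqrt p$, Minkowski's inequality gives A1. Finally, $P(y>0,s=0)\le P(0<z<\zeta\sigma)\le\zeta$. ∎

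**Proof of Lemma 2.** The maximizer $W$ is positive definite. Indeed, moving a singular matrix toward $I/|D|$ by a small step $a$ raises the entropy by order $a\log(1/a)$, and changes the other terms of (3) by $O(a)$. The first-order condition is therefore

$$G:=\frac1{N^2}\sum_{j,k}Z_{jk}'(I+Z_{jk}WZ_{jk}')^{-1}Z_{jk}=\log W+cI$$

for a scalar $c$. Multiply by $W$ and take traces. Each matrix $(I+Z_{jk}WZ_{jk}')^{-1}Z_{jk}WZ_{jk}'$ has trace at most $2r$, and $-\operatorname{tr}(W\log W)\le\log T$. Hence $c\le2r+\log T$. Since $\log W\preceq0$, we get $G\preceq(2r+\log T)I$. For any unit vector $v$, the Cauchy–Schwarz inequality gives

$$\Big(\frac1{N^2}\sum_{j,k}v'Z_{jk}'\theta_{jk}\Big)^2\le(v'Gv)\cdot\frac1{N^2}\sum_{j,k}\theta_{jk}'(I+Z_{jk}WZ_{jk}')\theta_{jk}.$$

Take the supremum over $v$. ∎

**Proof of Lemma 3.** Write $\Psi=\Psi_0+\psi$, where $\psi$ collects the deleted terms. Since $\|Z_{jk}\|_F^2\le2rTR^2$, the arithmetic–geometric mean inequality gives

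$$0\le\psi\le 2rN^{-1}\log(1+TR^2)$$

on the feasible set. Let $F$ be the log-determinant part of $\Psi_0$. As in the previous proof, $W_0\succ0$ and $\nabla F(W_0)=\log W_0+c_0I$. Concavity of $F$ gives $F(W)\le F(W_0)+\operatorname{tr}\{(W-W_0)\log W_0\}$, so

$$\operatorname{tr}\{W(\log W-\log W_0)\}\le\Psi_0(W_0)-\Psi_0(W). \tag{S1}$$

Because $\Psi(W)\ge\Psi(W_0)$, the right side is at most $\psi(W)-\psi(W_0)$.

Let $(\alpha_i,u_i)$ and $(\mu_m,v_m)$ be orthonormal eigenpairs of $W$ and $W_0$. The array $c_{im}=(u_i'v_m)^2$ is doubly stochastic. Using $\alpha\log(\alpha/\mu)\ge2(\alpha-\sqrt{\alpha\mu})$, we find that the left side of (S1) satisfies

$$\sum_{i,m}c_{im}\,\alpha_i\log\frac{\alpha_i}{\mu_m}\ge2-2\operatorname{tr}(W^{1/2}W_0^{1/2})=\|W^{1/2}-W_0^{1/2}\|_F^2. \tag{S2}$$

This proves the lemma. ∎

**Proof of Lemma 4.** Let $\mathcal A$ be a set of cells. Suppose the vectors $v_a$, $a\in\mathcal A$, are functions of the whole pattern $s$ and of the noise outside $\mathcal A$, with $\sum_a\|v_a\|^2\le v^2$ for a constant $v$. Given these variables, the $\xi_a$ are independent. They are also centered, because $E\xi_a=0$ and $\xi_a$ vanishes when $s_a=0$. Symmetrization and Khintchine's inequality for Euclidean norms give

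$$E\Big\|\sum_a\xi_av_a\Big\|^p\le(2\sqrt p)^p\,E\Big(\sum_a\xi_a^2\|v_a\|^2\Big)^{p/2}\le(2v\sqrt p)^p\,nT .$$

By Markov's inequality,

$$P\Big(\Big\|\sum_a\xi_av_a\Big\|>2ev\sqrt p\Big)\le nTe^{-p}\le(nT)^{-3}. \tag{S3}$$

Likewise, $\max|\xi_{it}|\le e$ except with probability $(nT)^{-3}$. We apply (S3) in three ways.

(i) The matrix $W$ does not involve $\xi_b$. Taking the $v_a$ to be the columns of $W^{1/2}P_jP_k$, with $v=1$, gives $\|P_jP_k\xi_b\|_W\le2e\sqrt p$.

(ii) For $c\in I_j\cup I_k$, let $W_0$ be the maximizer with the pool of $c$ deleted. It does not involve $\xi_c$, so $\|P_jP_k\xi_c\|_{W_0}\le2e\sqrt p$. Lemma 3 with $R=M+e$, together with $N\le T$, gives

$$\|P_jP_k\xi_c\|_W\le2e\sqrt p+e\sqrt T\,\|W^{1/2}-W_0^{1/2}\|_F\le C\sqrt{r\ell T/N}.$$

(iii) For each $t$, the noise part of $\bar\nu_t$ is a sum of at most $rN$ terms $\xi_{ct}$, with coefficients bounded by $1/N$. Its absolute value is thus at most $2e\sqrt{pr/N}$.

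We have used at most $2TN^2(2r+1)+T+1\le2Tn^2$ events, so all hold with probability at least $1-(nT)^{-1}$.

For a valid pool, $\nu_j$ equals $P_j\sum_c\beta^*_{j,c}\xi_c$ plus a vector of norm at most $\sqrt{T/N}$. By (ii), $\|P_k\nu_j\|_W^2$ and $\|P_j\nu_k\|_W^2$ are at most $Cr^3\ell T/N=C\lambda$. The identity $\|v\|_V^2=N^{-1}\sum_{k\in\mathcal K}\|P_kv\|_W^2$ and (i) then bound the first two terms of (5). The last term is bounded by (iii). ∎

**Proof of Theorem 1.** Take $\tau=1$ and work on the event of Lemma 4, with $R=M+e$. The rest of the argument is deterministic.

*Step 1: updates are rare.* If $B\succeq0$ and $B\not\preceq A$, then $A^{-1/2}BA^{-1/2}$ has an eigenvalue above one, so $\det(A+B)\ge2\det A$. Since $V\preceq I$, we have $\operatorname{tr}B_{jD}\le(r+1)TR^2$. There is at most one update per period and $\lambda\ge1$, so

$$\det(A_{jt}/\lambda)\le(1+T^2R^2)^{r+1}\qquad\text{for }t\le T+1 .$$

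Each pool therefore updates at most $u\le Cr\ell$ times, and $|\mathcal U|\le Cr\ell N$.

*Step 2: valid pools keep their weight.* As $A_{jt}\succeq\lambda I$, every working pool satisfies

$$\omega_{jt}^2\,(1+\|\hat\beta_{jt}\|^2)\le1. \tag{S4}$$

For a valid working pool, put $\theta=(1,-\beta_j^{*\prime})'$. By (5), $\theta'B_{jD}\theta=\|P_j\xi_b-\nu_j\|_V^2\le C\lambda$ for every block. Thus $Q_{jt}\le\lambda(1+r)+Cu\lambda$, and

$$\omega_{jt}\ge(Cr\ell)^{-1/2}\quad\text{for all valid }j\in\mathcal J\text{ and all }t. \tag{S5}$$

*Step 3: the error on one block.* A *run* of pool $j$ is a maximal interval of periods containing none of its updates. Pool $j$ has at most $u+1$ runs. Each run is partitioned by the maximal blocks inside it, and at most two of these have any given length. Let $\mathcal J_D$ be the set of working pools for which $D$ is one of these maximal blocks.

Fix $D$ and $j\in\mathcal J_D$. The quantities $A_{jt},Q_{jt},\hat\beta_{jt},\omega_{jt}$ are constant over $t\in D$, so we drop $t$. The last period of $D$ is not an update, and hence $B_{jD}\preceq A_j$. It follows that

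$$\omega_j^2\|P_j(x_b-X_j'\hat\beta_j)\|_V^2\le\omega_j^2Q_j=\lambda .$$

Define $d_j=\omega_jP_j(X_j'\hat\beta_j-f_b)$ on $D$. Since $P_jx_b=P_j(f_b+\xi_b)$, (5) and (S4) give

$$\|d_j\|_V\le\sqrt\lambda+\|P_j\xi_b\|_V\le C\sqrt\lambda. \tag{S6}$$

This holds whether or not pool $j$ is valid.

Apply Lemma 2 with $\theta_{jk}=\omega_j(\hat\beta_j',-\beta_k^{*\prime})'$ when $j\in\mathcal J_D$ and $k$ is valid, and with $\theta_{jk}=0$ otherwise. For the former pairs, $\|\theta_{jk}\|^2\le1+r\le2\lambda$ and

$$Z_{jk}'\theta_{jk}=P_kd_j-\omega_jP_j\nu_k .$$

By the definition of $V$, (5) and (S6), the right side of Lemma 2 is at most

$$\frac{Cr\ell}N\sum_{j\in\mathcal J_D}\big(\|d_j\|_V^2+\lambda\big)\le Cr\ell\lambda\,\frac{|\mathcal J_D|}N .$$

Let $\Pi=\operatorname{diag}(s_{bt}\tilde\pi_t)$, which is $N^{-1}$ times the sum of $P_k$ over valid reference pools. Let $\bar d_D=N^{-1}\sum_{j\in\mathcal J_D}d_j$. The vector on the left side of Lemma 2 equals

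$$\Pi\,\bar d_D-\Big(\frac1N\sum_{j\in\mathcal J_D}\omega_jP_j\Big)\bar\nu .$$

The second term has squared norm at most $(|\mathcal J_D|/N)^2\|\bar\nu\|^2\le C\lambda|\mathcal J_D|/N$. Therefore

$$\|\Pi\,\bar d_D\|^2\le Cr\ell\lambda\,|\mathcal J_D|/N. \tag{S7}$$

*Step 4: summing over blocks.* Extend each $\bar d_D$ by zero outside $D$, and put $\bar d=\sum_D\bar d_D$. Blocks of a given length are disjoint, and their values of $|\mathcal J_D|$ sum to at most $2N(u+1)$. By (S7), their contribution to $\Pi\bar d$ has squared norm at most $C(r\ell)^2\lambda$. There are at most $C\ell$ lengths, so the triangle inequality gives

$$\|\Pi\bar d\|^2\le Cr^2\ell^4\lambda .$$

Now let $t\notin\mathcal U$, $s_{bt}=1$ and $\pi_t>0$. Each working pool belongs to $\mathcal J_D$ for exactly one block $D$ containing $t$. By (4),

$$\bar d_t=(\hat f_{bt}-f_{bt})\cdot\frac1N\sum_{j\in\mathcal J}a_{jt}\omega_{jt}.$$

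By (S5), the last factor is at least $\pi_t(Cr\ell)^{-1/2}$. The sum in (6) is thus at most $Cr\ell\,\|\Pi\bar d\|^2\le Cr^3\ell^5\lambda=C(r\ell)^6T/N$. ∎

**Proof of Lemma 5.** Suppose more than $\eta n$ units have $s_{bt}=1$ and $\gamma_{bt}<\kappa$. Then a set $S$ of $m>\eta n/L\ge2r$ of them has its rows in one subspace of dimension at most $r$.

Any $r+1$ of these rows satisfy a nontrivial linear relation. Dividing by a coefficient of largest magnitude expresses one row through the other $r$, with coefficients in $[-1,1]$. So every $(r+1)$-subset of $S$ supplies a unit together with a valid active pool for it, and distinct subsets supply distinct pairs. Hence

$$\frac1m\sum_{b\in S}\gamma_{bt}\ge\frac{\binom m{r+1}}{m\binom{n-1}r}=\frac{\binom{m-1}r}{(r+1)\binom{n-1}r}\ge\frac1{r+1}\Big(\frac{m-r}n\Big)^r\ge\kappa .$$

This contradicts the choice of $S$. ∎

**Proof of Theorem 2.** The conditions on $N$ imply $N\ge r$, $N\ge1/\eta$ and $n\ge2rL/\eta$. By Lemma 5, $P(s_{bt}=1,\gamma_{bt}<\kappa)\le\eta$.

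Condition on $(b,t)$ and $s$, and suppose $\gamma=\gamma_{bt}\ge\kappa$. Each pool is valid and active with probability $\gamma$. Two pools have the law of two independent $r$-subsets conditioned to be disjoint. Independent subsets intersect with probability at most $r^2/(n-1)\le r/(2N)\le1/2$. So two given pools are both valid and active with probability at most $\gamma^2(1+r/N)$, and $\operatorname{Var}(\pi_t)\le(r+1)\gamma/N$. Chebyshev's inequality gives

$$P(\pi_t<\kappa/2\mid b,t,s)\le\frac{4(r+1)}{N\kappa}\le8\eta .$$

The same bound holds for $\tilde\pi_t$.

Next condition on $b$ and the pools. The event of Theorem 1 fails with probability at most $(nT)^{-1}\le\eta$. On that event, $|\mathcal U|\le C\eta T$. By (6), at most $C\eta T$ other dates have $s_{bt}=1$, $\min(\pi_t,\tilde\pi_t)\ge\kappa/2$ and an error above the threshold in (7). Adding these bounds proves the theorem. ∎

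**Proof of Theorem 3.** It suffices to prove both bounds with $C\eta$ in place of $\eta$, since we may then replace $\eta$ by $\eta/C$.

(a) Take $\zeta=\eta$ and $\tau=2p\sigma/\eta$, so that A1 holds by Lemma 1. Then $\ell\le\bar\ell$ and $\tau\le C\bar\ell\sigma/\eta$. Let $N=\lfloor\min\{(n-1)/(2r),\eta T/(r\ell)\}\rfloor$. For large $C_*$, this $N$ satisfies the conditions of Theorem 2, and $N\ge\eta\min(n,T)/(Cr\bar\ell)$. The threshold in (7) is then at most $\Delta$. Lemma 1 gives $P(y_{bt}>0,s_{bt}=0)\le\eta$, and (a) follows.

(b) Let $q_{it}=Eo_{it}=\Phi(f_{it}/\sigma)$, where $\Phi$ is the standard normal distribution function. We use two standard facts.

- For convex losses on a simplex with at most $n$ vertices, with gradients bounded by 2 in each coordinate, the exponentiated gradient algorithm has regret at most $C\sqrt{T\log n}$ (Cesa-Bianchi and Lugosi, 2006, Section 2.5).
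- If $v$ ranges over a vector space of dimension at most $r$, the functions $t\mapsto\Phi(v_t/\sigma)$ have $L_2$ covering numbers bounded in terms of $r$ and the radius alone, under every probability measure (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7).

By the second fact, the units can be split into $m_0=m_0(r,L,\eta)$ groups within which $T^{-1}\|q_b-q_c\|^2\le\eta$. Compare the algorithm with the weights that average the other members of the group of $b$, using arbitrary weights if $b$ is alone. In a group of size $m\ge2$, this comparator has time-averaged squared bias at most $\eta$ and variance at most $1/\{4(m-1)\}$. Averaged over $(b,t)$, its mean squared error for $q_{bt}$ is therefore at most $\eta+m_0/n$.

For each cell, $o_{bt}$ is independent of both predictions. Taking expectations in the regret bound gives

$$E(\hat q_{bt}-q_{bt})^2\le\eta+m_0/n+C\sqrt{(\log n)/T}\le3\eta$$

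for large $C_*$. So $|\hat q_{bt}-q_{bt}|<1/8$ except with probability $C\eta$.

Work on this event. If $\hat q_{bt}\le1/4$, then $q_{bt}<1/2$, so $f_{bt}<0$ and $\hat y_{bt}=0$ is exact. Otherwise $q_{bt}>1/8$, and the error is at most $|\hat f_{bt}-f_{bt}|$. For each cell, $\hat f_{bt}$ is independent of $y_{bt}$. Hence

$$P(q_{bt}>1/8,\ |\hat f_{bt}-f_{bt}|>\Delta)\le8\,P(y_{bt}>0,\ |\hat f_{bt}-f_{bt}|>\Delta),$$

which is at most $C\eta$ by (a). ∎

**Proof of Lemma 6.** Suppose $n\le T$. Let $f_{it}=\mu_t$, with the $\mu_t$ independent and uniform on $\{0,\sigma/\sqrt n\}$. Even from the untruncated panel, any test for $\mu_t$ errs with probability at least $\Phi(-1/2)>0.3$. So $|\tilde f_{bt}-f_{bt}|\ge\sigma/(2\sqrt n)$ with probability above $0.3$.

Given $f$ and $(b,t)$, the event $\{y_{bt}>0\}$ is independent of $\tilde f_{bt}$ and has probability at least $1/2$. The joint event thus has probability above $0.15$ on average over $f$, and hence for some $f$. If $T<n$, exchange the roles of units and periods. ∎

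## S2 Approximate solution of the time-weight program

Take $\tau=1$ and $R=M+e$. Let $\tilde W$ be feasible for (3), with $\Psi(W)-\Psi(\tilde W)\le(4rTR^2)^{-2}$. The argument for (S1) and (S2), applied to $\Psi$ and its maximizer $W$, gives

$$\|\tilde W^{1/2}-W^{1/2}\|_F^2\le\Psi(W)-\Psi(\tilde W).$$

Both square roots have operator norm at most one, so $\|\tilde W-W\|_{\rm op}\le(2rTR^2)^{-1}$.

On the event of Lemma 4, replacing $W$ by $\tilde W$ therefore changes $\|Z_{jk}'\theta\|_W^2$ by at most $\|\theta\|^2$, and changes each $\|P_jP_k\xi_c\|_W^2$ by at most one. So Lemma 2 holds for $\tilde W$ with an extra factor of two, and (5) holds with a larger constant. The proof of Theorem 1 uses only these two bounds and feasibility. All three theorems thus hold for $\tilde W$, and the required accuracy is no finer than $e^{-C\ell}$.
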